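# Optimal Two-Round Diversity Maximization via Greedy Prefixes

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversity maximization asks for $k$ points of a metric space with the largest sum of pairwise distances. Abbasi Zadeh, Ghadiri, Mirrokni, and Zadimoghaddam applied it to distributed feature selection. In their algorithm, every machine sends $k$ greedily chosen points to a master. They proved a factor of $1/4-\epsilon$ for random partitions, and an expected factor of $8/25-\epsilon$ when points are replicated. We show that the same messages yield optimal factors if the master extends prefixes of the local solutions. Our algorithm achieves $1/3$ deterministically on every partition, where the best previous factor we know is about $1/12$. On a random partition without replication, it achieves $1/2-\epsilon$ with high probability. With logarithmic replication it achieves exactly $1/2$ with high probability, and a variant that shares one sample among the machines always does so. Neither $1/3$ nor $1/2$ can be improved in the corresponding core-set model.

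## Introduction

A good subset of features is relevant to the labels and has little redundancy. Abbasi Zadeh et al. (2017) express both requirements through one metric on the features, which turns feature selection into diversity maximization. Their algorithm, DDisMI, spreads the features over $m$ machines. Each machine greedily selects $k$ of them, and a master repeats the greedy selection on what it receives. They leave open whether a distributed algorithm can match the centralized factor of $1/2$.

Their analysis loses value twice: once when optimal points are replaced by points that reached the master, and again when the master solves its instance approximately. We analyze the two rounds together. The master continues the greedy run of one or two machines from an intermediate step. The prefixes compensate for the optimal points that were discarded, and the continuation accounts for those that survived.

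### Our Contributions

- **Arbitrary partitions.** We obtain a deterministic $1/3$-approximation for all $k$ and $m$ (Theorem 1). This exceeds both guarantees of DDisMI without randomness or replication. It also shows that the greedy algorithm is an optimal composable core-set for this problem.
- **Random partitions.** With $k$ points per machine and no replication, we raise the high-probability factor from $1/4-\epsilon$ to $1/2-\epsilon$ (Theorem 2).
- **The exact factor $1/2$.** Multiplicity $\lceil\log_2(k/\delta)\rceil$ gives $1/2$ with probability at least $1-\delta$, for every $k$ (Theorem 3). A shared sample gives $1/2$ with certainty, at an expected extra load of $n/m$ points per machine (Theorem 4).

## Related Work

**Diversity Maximization.** Centralized $1/2$-approximations are known through matchings (Hassin, Rubinstein, and Tamir 1997), greedy selection (Birnbaum and Goldman 2009), and local search (Abbassi, Mirrokni, and Thakur 2013; Borodin, Lee, and Ye 2014). Our Lemma 1 extends the greedy guarantee to a nonempty starting set. Our Lemma 7 adapts the usual swap analysis to benchmarks with repeated points.

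**Composable Core-sets.** Indyk et al. (2014) gave the first constant factor for arbitrary partitions. Aghamolaei, Farhadi, and Zarrabi-Zadeh (2015) constructed core-sets that retain a $1/(6+\epsilon)$ fraction of the optimum, which gives about $1/12$ after the final selection. They also showed that retaining more than $1/3$ is impossible. Theorem 1 closes this gap, with the final selection included. Better core-sets exist in bounded doubling dimension (Ceccarello et al. 2017).

Randomized core-sets and multiplicity come from Mirrokni and Zadimoghaddam (2015). They and Barbosa et al. (2015) classify points by whether a machine would select them, as we do. Filtering against a shared sample is the idea of Kumar et al. (2013), also used by Liu and Vondrák (2019).

For diversity maximization, Epasto, Mirrokni, and Zadimoghaddam (2019) announced randomized core-sets with nearly optimal communication and a factor that is asymptotically $1/2$. Our comparison rests on their abstract, and we claim no priority for that limiting constant. Theorem 2 reaches it with exponentially small failure probability, however large $m$ is relative to $k$. Theorems 3 and 4 remove the asymptotic loss, and Theorem 1 needs no random partition.

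**Feature Selection.** Ghadiri and Schmidt (2019) treat multi-label data by adding a submodular term, and prove a distributed factor of $1/31$. We consider the single-label objective only.

## Modeling Feature Selection with Diversity Maximization

Let $N$ be a set of $n$ points with a metric $d$, where zero distances are allowed, and let $2\le k\le n$. In the model of Abbasi Zadeh et al. (2017), two distinct features are at distance
$$d(p,q)=\lambda\,\mathrm{VI}(p,q)+\tfrac{1-\lambda}{2}\big(\mathrm{MI}(p,L)+\mathrm{MI}(q,L)\big).$$
Here $L$ is the label vector, VI is normalized variation of information, and MI is normalized mutual information. Our results hold for every metric.

For multisets $X$ and $Y$, write
$$d(X,Y)=\sum_{x\in X}\sum_{y\in Y}d(x,y),\qquad \mathrm{Div}(X)=\tfrac12 d(X,X).$$
We denote multiset union by $X+Y$. Fix a $k$-set $O\subseteq N$ of maximum diversity, and put $\mathrm{OPT}=\mathrm{Div}(O)$. Machine $\ell$ holds $T_\ell$, and the sets $T_1,\dots,T_m$ cover $N$.

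## Algorithm PrefixDiv

Algorithm 1 is the greedy rule started from a given set. Ties, including the choice of the first point, are broken by a fixed order on $N$.

**Algorithm 1: Greedy(F, T)**

```
1  while |F| < k and T \ F is nonempty do
2      add to F a point p in T \ F that maximizes d(p, F)
3  return F
```

The first round of Algorithm 2 is that of DDisMI. We write $P^\ell_b$, or `P(l,b)`, for the first $b\ge0$ points selected by machine $\ell$.

**Algorithm 2: PrefixDiv**

```
Input: T_1, ..., T_m, k, and 0 < ε < 1/2.
1  each machine l sends the ordered set S_l = Greedy(∅, T_l)
2  U ← S_1 ∪ ... ∪ S_m
3  forall l, l', b, b' with |P(l,b) ∪ P(l',b')| ≤ k do
4      record Greedy(P(l,b) ∪ P(l',b'), U)
5  forall l with |S_l| = k, all 0 ≤ b < k, and all nonempty sets
   W = {u in U \ P(l,b) : d(u, P(l,b)) ≥ ρ}, ρ real, do
6      if |W| < k − b then
7          S ← P(l,b) ∪ W, filled to size k with the
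               earliest unused points of S_l
8      else
9          S ← Greedy(P(l,b), W)
10         while swapping a point of S \ P(l,b) for a point of W \ S
           gives diversity above (1 + ε/k)·Div(S), make such a swap
11     record S
12 return a recorded set of maximum diversity
```

Let $V$ be the diversity of the output. Note that $|U|\ge k$, because either some machine sends $k$ points or $U=N$.

Each prefix gives at most $mk$ sets $W$. By Lemma 1, line 9 is within a factor two of every set that line 10 can reach, so $O(k/\epsilon)$ swaps suffice. The master therefore uses $O(m^3k^5/\epsilon)$ operations. Lines 5–11 are needed only for Theorem 2.

We sketch the main arguments here and give full proofs in the appendix.

**Theorem 1.** *For every partition $T_1,\dots,T_m$ of $N$, Algorithm 2 achieves $V\ge\mathrm{OPT}/3$.*

*Proof sketch.* Suppose that different machines discard $x$ and $x'$. Take $b$ points from the first machine and $k-b$ from the second, with $b$ uniform in $\{0,\dots,k\}$. On average, the distances within the prefixes cover the triangle-inequality losses between them. What remains is $\mathbb E[b(k-b)]\,d(x,x')=\frac13\binom k2d(x,x')$. Greedy completion extends this bound to the case where at most half of $O$ survives. A potential argument along one machine's run handles the other case. □

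**Theorem 2.** *Let $m\ge150/\epsilon$, and send each point independently to one uniformly random machine. Then $V\ge(\frac12-\epsilon)\mathrm{OPT}$ with probability at least $1-3e^{-c\epsilon^2k}$, where $c>0$ is an absolute constant.*

*Proof sketch.* We reveal the partition only as the greedy runs need it. This exposes an independently sampled half of $O$ in which every point either reaches the master or would be rejected by most machines. Any two points of the second kind are rejected by a common machine, and this allows one prefix to compensate for all of them. Lines 5–11 compete with two copies of the sampled half, whose diversity is close to OPT once outliers are treated separately. □

Theorem 1 still applies when the event in Theorem 2 fails. Replication removes both the loss $\epsilon$ and the need for large $k$.

**Theorem 3.** *Let $1\le C\le m$, and send each point independently to a uniformly random set of $C$ machines. Then*
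$$\Pr[V\ge\mathrm{OPT}/2]\ge1-k2^{-C}\qquad\text{and}\qquad\mathbb E[V]\ge\tfrac12(1-2^{-C})^2\,\mathrm{OPT}.$$

Thus multiplicity $\lceil\log_2(1/\epsilon)\rceil$ gives an expected factor of $1/2-\epsilon$. The earlier bound of $8/25-\epsilon$ used multiplicity $\ln(1/\epsilon)/\epsilon$.

**Theorem 4.** *Suppose that, besides its part of an arbitrary partition, every machine receives the same sample $R$, which contains each point independently with probability $1/m$. There is a polynomial-time two-round algorithm that always achieves $\mathrm{OPT}/2$, and whose master receives at most $mk$ points in expectation.*

## Tightness of the Guarantees

An *$s$-point core-set algorithm* lets each machine select at most $s$ of its points, using their names, their mutual distances, and possibly shared randomness. Its output is a subset of the selected points, and its running time is unrestricted. Part (a) below is the known barrier of Aghamolaei, Farhadi, and Zarrabi-Zadeh (2015). Part (b) is a standard planted construction. We include both for completeness.

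**Proposition 1.** *The worst-case expected factor of an $s$-point core-set algorithm is at most*

*(a) $\frac13+ks/t$ on arbitrary partitions into $k$ parts of size $t\ge2$;*

*(b) $\frac12+k^2C^2/m+kms/n$ on random assignments with multiplicity $C$.*

For fixed $k$, $s$, and $C$, the error terms can be made arbitrarily small.

## Conclusions

Sending $k$ greedy points per machine suffices for the optimal constants: $1/3$ on arbitrary partitions and $1/2-\epsilon$ on random ones. Our master does considerably more work than that of DDisMI, and we have not evaluated it experimentally. Reducing this work is a natural next step. We also leave open whether the exact factor $1/2$ is attainable with $k$ points per machine when no point is shared.

## Appendix

### Omitted proofs

Summing triangle inequalities shows that, for every nonempty multiset $X$ and every point $z$,
$$\mathrm{Div}(X)\le(|X|-1)\,d(z,X).\tag{1}$$

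When machine $\ell$ is understood, let $p_1,p_2,\dots$ be its selections, $P_i=P^\ell_i$, and $\gamma_i=d(p_{i+1},P_i)$. The machine *dominates* a point $x\notin S_\ell$ if $|S_\ell|=k$ and
$$d(x,P_i)\le\gamma_i\qquad(0\le i<k).$$
These are the inequalities used by Abbasi Zadeh et al. (2017). Machine $\ell$ dominates every point of $T_\ell\setminus S_\ell$.

**Lemma 1.** *If $A\subseteq T\setminus F$ and $|F|+|A|=k$, then $\mathrm{Greedy}(F,T)$ has diversity at least*
$$\Phi(F,A)=\mathrm{Div}(F)+d(F,A)+\tfrac12\mathrm{Div}(A).$$

*Proof.* We use induction on $|A|$, the empty case being trivial. Let $p$ be the first point added. Let $a=p$ if $p\in A$, and otherwise let $a$ be a point of $A$ nearest to $p$. Then $d(p,F)\ge d(a,F)$, and $d(a,a')\le2d(p,a')$ for all $a'\in A-a$. Hence
$$\Phi(F+p,A-a)-\Phi(F,A)=d(p,F)-d(a,F)+d(p,A-a)-\tfrac12d(a,A-a)\ge0.$$
Apply the induction hypothesis to $F+p$ and $A-a$. □

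In particular, taking $F=\emptyset$ shows that every subset of $U$ with at most $k$ points has diversity at most $2V$.

For $x,x'\in N$, possibly equal, the *clones of $(x,x')$* are new points $v_1,v_2,\dots$ with
$$d(v_i,z)=\tfrac12\big(d(x,z)+d(x',z)\big)\quad(z\in N),\qquad d(v_i,v_j)=d(x,x')\quad(i\ne j).$$
They appear only in the analysis, and $v$ denotes any one of them. The triangle inequality continues to hold. For triangles with one clone it follows by averaging, and for those with two it follows from $d(x,x')\le2d(v,z)$. A machine that dominates both $x$ and $x'$ dominates their clones.

**Lemma 2.** *Let $A$ and $B\ne\emptyset$ be multisets in $N$. There are $x,x'\in B$ such that replacing $B$ by $|B|$ clones of $(x,x')$ does not decrease $\mathrm{Div}(A+B)$.*

*Proof.* If $|B|=1$, take $x=x'$. Otherwise choose two of the $|B|$ members uniformly without replacement. The expected diversity after the replacement is $\mathrm{Div}(A)+d(A,B)+\mathrm{Div}(B)$. □

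The next lemma identifies the step at which the master should take over a machine's run.

**Lemma 3.** *Let $M$ have size $k$ and consist of a multiset $A$ in $U$ and at least one clone. Suppose that machine $\ell$ dominates the clones and that no point of $S_\ell$ is repeated in $A$. Then there are $b\le k$ and a submultiset $Q$ of $A$, of size $k-b$ and disjoint from $P_b$, with the following properties. For $\rho=d(v,P_b)$, every $q\in Q$ satisfies $d(q,P_b)\ge\rho$, and*
$$\mathrm{Div}(P_b)+\tfrac12d(P_b,Q)+\tfrac12(k-b)\rho+\tfrac12\mathrm{Div}(Q)\ge\tfrac12\mathrm{Div}(M).\tag{2}$$

*Proof.* We maintain a submultiset $Q_i$ of $M$, of size $k-i$ and disjoint from $P_i$. We also maintain a number $\rho_i$ with $\rho_i\le d(q,P_i)$ for all $q\in Q_i$. Let $\Psi_i$ be the left side of (2) evaluated at $(i,Q_i,\rho_i)$. Start with $Q_0=M$ and $\rho_0=0$, so that $\Psi_0=\frac12\mathrm{Div}(M)$.

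Suppose that $Q_i$ contains a clone. Then $\gamma_i\ge d(v,P_i)\ge\rho_i$. Put $p=p_{i+1}$.

If $p\in Q_i$, remove its only copy and set $\rho_{i+1}=\rho_i$. The invariants persist, and $\Psi_{i+1}-\Psi_i=\frac12(\gamma_i-\rho_i)\ge0$.

If $p\notin Q_i$, remove a member $o$ that minimizes $d(o,P_{i+1})$, and set $\rho_{i+1}=d(o,P_{i+1})$. The invariants again persist. Write $e=d(o,P_i)-\rho_i\ge0$ and $t=|Q_{i+1}|$. Since $\rho_{i+1}-\rho_i=e+d(o,p)$,
$$\Psi_{i+1}-\Psi_i=\gamma_i-\rho_i+\frac{t-1}{2}\,e+\frac12\sum_{q\in Q_{i+1}}\big(d(p,q)+d(o,p)-d(o,q)\big).$$
This is nonnegative if $t\ge1$. If $t=0$, then $o$ is a clone, so $e\le\gamma_i-\rho_i$ and the difference is again nonnegative.

Stop at the first $b$ for which $Q_b$ has no clone. The last step removed a clone by the second rule, so $\rho_b=d(v,P_b)$. □

**Lemma 4.** *We have $V\ge\frac12\mathrm{Div}(M)$ in each of the following cases.*

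*(a) $M$ has size $k$ and consists of a subset of $U$ and at least one clone, and some machine dominates the clones.*

*(b) $M\subseteq N$, $|M|\le k$, and any two points of $M\setminus U$, possibly equal, are dominated by a common machine.*

*Proof.* For (a), apply Lemma 3. Since $(k-b)\rho\le d(P_b,Q)$, the left side of (2) is at most $\Phi(P_b,Q)$. By Lemma 1 and line 4, this is at most $V$.

For (b), the case $M\subseteq U$ was noted after Lemma 1. Otherwise replace $M\setminus U$ by clones using Lemma 2, add further clones to reach size $k$, and apply (a). □

**Lemma 5.** *Let machines $\ell$ and $\ell'$ dominate $x$ and $x'$, respectively, with $S_\ell\cap S_{\ell'}=\emptyset$. Let $A\subseteq U$ have size $j<k$, and put $r=k-j$. Then*
$$\frac13\binom r2d(x,x')+\frac r2\big(d(x,A)+d(x',A)\big)+\frac12\mathrm{Div}(A)\le\Big(1+\frac{2j}{k}\Big)V.$$

*Proof.* Let $q_1,\dots,q_r$ be the first $r$ points of $S_\ell\setminus A$. Let $A_i$ be the set of points of $A$ that machine $\ell$ selected before $q_i$. Put $j_i=j-|A_i|$ and $\beta_i=d(x,q_i)$. Define the primed quantities in the same way for $\ell'$ and $x'$.

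Fix $b\in\{0,\dots,r\}$, put $b'=r-b$, and let $G=\{q_1,\dots,q_b,q'_1,\dots,q'_{b'}\}$. Let $F$ be the union of the prefixes ending at $q_b$ and $q'_{b'}$, where index zero means an empty prefix. Then $F\cup A=G\cup A$ has size $k$. Lemma 1, applied to $F$ and $A\setminus F$, gives
$$V\ge\mathrm{Div}(G\cup A)-\tfrac12\mathrm{Div}(A\setminus F)\ge\mathrm{Div}(G)+d(G,A)+\tfrac12\mathrm{Div}(A).$$

Use domination at the step that selects $q_i$, and the triangle inequality for the points of $A\setminus A_i$. This gives
$$\sum_{g<i}d(q_i,q_g)+d(q_i,A)\ge\sum_{g<i}\beta_g+d(x,A)-j_i\beta_i.$$
The primed version also holds, and $d(q_i,q'_g)\ge d(x,x')-\beta_i-\beta'_g$. Adding these inequalities yields
$$\begin{aligned}V\ge{}&bb'\,d(x,x')+b\,d(x,A)+b'\,d(x',A)+\tfrac12\mathrm{Div}(A)\\&+\sum_{i\le b}(b-i-b'-j_i)\beta_i+\sum_{i\le b'}(b'-i-b-j'_i)\beta'_i.\end{aligned}$$

Average over $b$. The mean of $bb'$ is $\frac13\binom r2$, so the first line of the right side averages to the left side of the lemma. Since $\sum_{b=i}^r\big((b-i)-(r-b)\big)=0$, the first sum averages to $-H$, where
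$$H=\frac1{r+1}\sum_{i=1}^r(r+1-i)\,j_i\,\beta_i.$$
By symmetry, it remains to prove that $H\le jV/k$.

This is clear if $j=0$, so assume $j\ge1$. The set $S_\ell$ is recorded in line 4, and $q_i$ has position $i+|A_i|$ in it. Therefore
$$V\ge\sum_{g=0}^{k-1}\gamma_g\ge\sum_{g=1}^k(k-g)\,d(x,p_g)\ge\sum_{i=1}^r(r-i+j_i)\beta_i.$$
The function $uw/(u+w-1)$ is nondecreasing in each of $u,w\ge1$. Hence $(r+1-i)j_i\le\frac{rj}{k-1}(r-i+j_i)$, which also holds when $j_i=0$. As $r+1\le k$, we get
$$H\le\frac{rj}{(r+1)(k-1)}V\le\frac jkV.\qquad\square$$

For a partition, any two points $x,x'\notin U$ consequently satisfy
$$\binom k2d(x,x')\le3V.\tag{3}$$
If they lie on different machines, use Lemma 5 with $A=\emptyset$. Otherwise use Lemma 4(a) with $k$ clones.

**Proof of Theorem 1.** Let $A=O\cap U$, $j=|A|$, $r=k-j$, and $h=j/k$. If $r=0$, then $\mathrm{OPT}\le2V$. Otherwise Lemma 2 gives $x,x'\in O\setminus U$ with
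$$\mathrm{OPT}\le\Gamma+\Lambda+\mathrm{Div}(A),\qquad\Gamma=\binom r2d(x,x'),\quad\Lambda=\frac r2\big(d(x,A)+d(x',A)\big).$$
If $x$ and $x'$ lie on the same machine, Lemma 4(a) gives $\mathrm{OPT}\le2V$. Assume that they do not. By (3), $\Gamma\le3(1-h)^2V$.

*Case $h\ge1/2$.* We may assume $d(x,A)\ge d(x',A)$. Lemma 4(a), applied to $A$ and $r$ clones of $(x,x)$, gives $\Lambda+\mathrm{Div}(A)\le2V$. Thus $\mathrm{OPT}\le\frac34V+2V\le3V$.

*Case $h<1/2$.* We first show that $\mathrm{Div}(A)\le2hV$. For $j\ge1$, extend $A$ to a $k$-subset of $U$. By (1), each added point has total distance at least $\mathrm{Div}(A)/j$ to $A$. The extension therefore has diversity at least $\mathrm{Div}(A)/h$, and it has diversity at most $2V$. Now Lemma 5 gives
$$\begin{aligned}\mathrm{OPT}&\le\big(\tfrac13\Gamma+\Lambda+\tfrac12\mathrm{Div}(A)\big)+\tfrac23\Gamma+\tfrac12\mathrm{Div}(A)\\&\le\big(1+2h+2(1-h)^2+h\big)V=\big(3-h(1-2h)\big)V\le3V.\qquad\square\end{aligned}$$

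Theorem 2 requires three more lemmas. The first uses the principle of deferred decisions.

**Lemma 6.** *Send each point independently to a uniformly random set of $C$ machines. One can designate some points as* early *so that:*

*(a) points are early independently, each with the same probability, which is at least $1-2^{-C}$;*

*(b) any two early points outside $U$, possibly equal, are dominated by a common machine.*

*Proof.* Simulate the machines one after another. To find the next selection of machine $\ell$, scan $N\setminus P_i$ in decreasing order of $d(\cdot,P_i)$, using the fixed tie-breaking order. Skip the points about which this machine has already asked. For every other point $x$, ask whether $x\in T_\ell$, and select the first point that answers yes. Stop after $k$ selections, or when a scan finds no point. This reproduces Greedy.

After all the simulations, ask the remaining membership questions in a fixed order. For each point, list its $m$ answers in the order in which they were requested. The list has exactly $C$ positive entries.

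The lists determine the assignment, because the procedure can be replayed from them. Assignments and tuples of such lists both number $\binom mC^n$, so this correspondence is a bijection. The lists are therefore independent and uniform.

Call a point early if one of its first $\lceil m/2\rceil$ answers is yes. This fails with probability $\binom{\lfloor m/2\rfloor}{C}/\binom mC\le2^{-C}$, which proves (a).

A point outside $U$ never answers yes during the simulations. If it is early, at most $\lceil m/2\rceil-1<m/2$ simulations ask about it. A machine whose simulation never asks about $x$ ends all $k$ scans before reaching $x$, and so dominates $x$. Thus more than half of the machines dominate each early point outside $U$, which proves (b). □

**Lemma 7.** *Let $|S_\ell|=k$. Let $M$ have size $k$ and consist of points of $U$, each occurring at most twice, and possibly some clones. If there are clones, assume that machine $\ell$ dominates them and that no point of $S_\ell$ is repeated in $M$. Then $\mathrm{Div}(M)\le(2+\epsilon)V$.*

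*Proof.* If there are clones, take $b$, $Q$, and $\rho$ from Lemma 3. Otherwise take $b=0$, $Q=M$, and $\rho=0$. In both cases (2) holds. If $b=k$, then (2) already gives the claim, so assume $b<k$.

Put $w(u)=d(u,P_b)-\rho$, and extend $w$ additively to multisets. The set $W=\{u\in U\setminus P_b:w(u)\ge0\}$ contains every point of $Q$. Let $S=P_b\cup Z$, with $|Z|=k-b$, be the set recorded for $(\ell,b,W)$. The left side of (2) equals
$$\Psi=\mathrm{Div}(P_b)+(k-b)\rho+\tfrac12\big(w(Q)+\mathrm{Div}(Q)\big),$$
while
$$\mathrm{Div}(S)=\mathrm{Div}(P_b)+(k-b)\rho+w(Z)+\mathrm{Div}(Z).$$
It suffices to show that $\Psi\le(1+\epsilon/2)\mathrm{Div}(S)$.

Let $I$ be the set of points of $Z$ that occur in $Q$, and let $E\subseteq I$ contain those that occur twice. Write $Q=I+E+Y$ and $X=Z\setminus I$. Then $t:=|X|=|E|+|Y|$. If $t=0$, then $Q=Z$ and the claim is immediate.

Otherwise, averaging (1) over $z\in X$ gives
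$$\mathrm{Div}(E)\le\tfrac{|E|}{t}\,d(E,X),\qquad\mathrm{Div}(E+Y)\le\big(1-\tfrac1t\big)d(E+Y,X).$$
Also $d(I,E)\le\mathrm{Div}(I)+\mathrm{Div}(E)$. Substituting these bounds into
$$\mathrm{Div}(Q)=\mathrm{Div}(I)+d(I,E)+d(I,Y)+\mathrm{Div}(E+Y),$$
we obtain
$$\mathrm{Div}(Q)\le2\,\mathrm{Div}(I)+\big(1+\tfrac{|E|}{t}\big)d(E,X)+d(Y,I)+\big(1-\tfrac1t\big)d(Y,X).\tag{4}$$

*Case $|W|\ge k-b$.* When line 10 stops, all $x\in X$ and $y\in Y$ satisfy
$$w(y)+d(y,Z-x)\le w(x)+d(x,Z-x)+\tfrac\epsilon k\mathrm{Div}(S).$$
Sum over $y$ and average over $x$ to get
$$w(Y)+d(Y,I)+\big(1-\tfrac1t\big)d(Y,X)\le\tfrac{|Y|}{t}\big(w(X)+d(I,X)+2\,\mathrm{Div}(X)\big)+\epsilon\,\mathrm{Div}(S).$$
Combine this with (4), using $d(E,X)\le d(I,X)$, $|E|+|Y|=t$, and $w\ge0$ on $Z$. The result is
$$w(Q)+\mathrm{Div}(Q)\le2\big(w(Z)+\mathrm{Div}(Z)\big)+\epsilon\,\mathrm{Div}(S),$$
as required.

*Case $|W|<k-b$.* There are clones in this case, since otherwise $W=U$. Hence $E\cap S_\ell=\emptyset$. As $W\subseteq Z$, we have $Y=\emptyset$, and (4) reads $\frac12\mathrm{Div}(Q)\le\mathrm{Div}(I)+d(E,X)$. Consider the following groups of pairs in $S$.

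1. Pairs inside $P_b$, or between $P_b$ and $W$, contribute $\mathrm{Div}(P_b)+|W|\rho+w(W)$.
2. Each filling point $p_{i+1}\in Z\setminus W$ has $P_i\subseteq S$ and $i\ge b$. Its pairs with $P_i$ contribute $\gamma_i\ge d(v,P_i)\ge\rho$.
3. Pairs inside $I$ contribute $\mathrm{Div}(I)$.
4. Pairs between $E$ and $X$ contribute $d(E,X)$.

Groups 1, 3, and 4 are clearly disjoint. A pair in group 2 lies within $S_\ell$ and has an endpoint outside $P_b\cup W$, so it belongs to no other group. Since $w(W)\ge w(I)\ge\frac12w(Q)$, the total contribution is at least $\Psi$. □

Put $\Delta=\mathrm{OPT}/\binom k2$. By averaging, fix $z\in O$ with $d(z,O)\le(k-1)\Delta$, and let
$$K=\{o\in O:d(o,z)\le4\Delta\}.$$
This set does not depend on the partition. Every $o\in K$ satisfies
$$d(o,O)\le(k-1)\,d(o,z)+d(z,O)\le10\,\mathrm{OPT}/k.\tag{5}$$

**Lemma 8.** *For every partition with $V<\mathrm{OPT}/2$, we have $O\setminus U\subseteq K$.*

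*Proof.* Let $x\in O\setminus U$. By Markov's inequality, there is a set $A\subseteq O$ of $\lceil k/2\rceil$ points within distance $2\Delta$ of $z$. If some $x'\in A$ lies outside $U$, then (3) gives $d(x,x')<\frac32\Delta$, so $x\in K$.

Otherwise, apply Lemma 4(a) to $A$ and $\lfloor k/2\rfloor$ clones of $(x,x)$. If $x\notin K$, this gives
$$2V\ge\lfloor k/2\rfloor\lceil k/2\rceil\cdot2\Delta\ge\mathrm{OPT},$$
a contradiction. □

**Proof of Theorem 2.** Assume $\mathrm{OPT}>0$, and put $\eta=\epsilon/25$. We bound the failure probability by $3e^{-\eta^2k/800}$. We may therefore assume $\eta^2k\ge800$.

Apply Lemma 6 with $C=1$. Using independent coins, mark some of the early points so that every point is marked independently with probability exactly $1/2$. Let $M_0$ contain one copy of each point of $O\setminus K$ and two copies of each marked point of $K$. The multiplicities of the points of $O$ are independent with mean one. Hence $\mathbb E[\mathrm{Div}(M_0)]=\mathrm{OPT}$ and $\mathbb E|M_0|=k$. Consider three events:

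1. $\mathrm{Div}(M_0)\ge(1-\eta)\mathrm{OPT}$;
2. $|M_0|\le(1+\eta)k$;
3. $|O\cap T_\ell|\le\eta k$ for every $\ell$.

We use the inequality of McDiarmid (1989). If changing the $i$-th of several independent inputs changes a function by at most $c_i$, then a deviation of $a$ from its mean in a given direction has probability at most $\exp(-2a^2/\sum_ic_i^2)$.

By (5), one mark changes $\mathrm{Div}(M_0)$ by at most $40\,\mathrm{OPT}/k$. It changes $|M_0|$ by at most $2$. So the first two events fail with probabilities at most $e^{-\eta^2k/800}$ and $e^{-\eta^2k/2}$.

For the third event, let $t=\lfloor\eta k\rfloor+1$. Since $\eta m\ge6$, it fails with probability at most
$$m\binom ktm^{-t}\le\frac e\eta\Big(\frac e{\eta m}\Big)^{t-1}\le\frac{2e}{\eta}\,2^{-\eta k}\le e^{-\eta k/2}.$$
The last step uses $1/\eta\le\eta k/800$.

Suppose that all three events hold and that $V<\mathrm{OPT}/2$. Delete at most $\eta k$ copies of points of $K$ from $M_0$ to obtain a multiset $M_1$ of size at most $k$. By (5), each deletion costs at most $20\,\mathrm{OPT}/k$. Thus $\mathrm{Div}(M_1)\ge(1-21\eta)\mathrm{OPT}$. We now turn $M_1$ into a multiset $M$ to which Lemma 7 applies.

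If all points of $M_1$ lie in $U$, add unused points of $U$ until its size is $k$. Some machine has $|S_\ell|=k$, because $V<\mathrm{OPT}/2$ implies $U\ne N$.

Otherwise, use Lemma 2 to replace the members outside $U$ by clones of a pair $(x,x')$ of them. By Lemma 8, $x$ and $x'$ lie in $K$. They occur in $M_1$, so they are marked and hence early. Lemma 6 gives a machine $\ell$ that dominates both.

At most $\eta k$ points of $S_\ell$ occur twice. Each lies in $K$, and so is within $8\Delta$ of the clones. Replace one copy of each by a new clone, at a cost of at most $8(k-1)\Delta=16\,\mathrm{OPT}/k$ per point. Then add clones until the size is $k$.

In both cases $\mathrm{Div}(M)\ge(1-37\eta)\mathrm{OPT}$. Lemma 7 gives
$$V\ge\frac{1-37\eta}{2+\epsilon}\,\mathrm{OPT}\ge\Big(\frac12-\frac\epsilon4-\frac{37\epsilon}{50}\Big)\mathrm{OPT}\ge\Big(\frac12-\epsilon\Big)\mathrm{OPT}.\qquad\square$$

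**Proof of Theorem 3.** Let $O'$ be the set of early points of $O$. Lemmas 6(b) and 4(b) give $V\ge\frac12\mathrm{Div}(O')$. By Lemma 6(a), $O'=O$ with probability at least $1-k2^{-C}$. Moreover, each pair of points of $O$ lies in $O'$ with probability at least $(1-2^{-C})^2$, which gives the bound on the expectation. □

**Proof of Theorem 4.** Every machine computes the same run $S_0=\mathrm{Greedy}(\emptyset,R)$. It forwards the points of its own part that this run does not dominate, labeling those in $S_0$ with their positions. The master thus receives the set $U\supseteq S_0$ of all undominated points. It returns the best of the sets $\mathrm{Greedy}(P,U)$ over all prefixes $P$ of $S_0$.

Every point of $O\setminus U$ is dominated by this one run. The proof of Lemma 4(b) then uses only completions of its prefixes, so the output has diversity at least $\mathrm{OPT}/2$.

To bound $|U|$, simulate the run with membership questions about $R$, as in Lemma 6. Every undominated point is asked about. Each new question is answered yes with probability $1/m$, independently of the past, and there are at most $k$ positive answers. The expected number of questions, and hence $\mathbb E|U|$, is at most $mk$. □

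**Proof of Proposition 1.** For (a), choose one hidden point uniformly in each part. Form a graph in which the non-hidden points are a clique and each hidden point is adjacent to the rest of its part. Use the shortest-path metric. Hidden points are at mutual distance $3$, so $\mathrm{OPT}=3\binom k2$. Every machine sees only distances equal to $1$, so its selection is independent of the hidden points. With probability at least $1-ks/t$, none of them is selected, and the output has diversity at most $\binom k2$.

For (b), hide a uniformly random $k$-set with mutual distances $2$, and let all other distances be $1$. Some machine receives two hidden points with probability at most $k^2C^2/m$. Outside this event, the machines select the same set as they would on the uniform metric with the same random choices. That set has at most $ms$ points and is independent of the hidden set, so the two meet with probability at most $kms/n$. If neither event occurs, the output has diversity at most $\binom k2=\mathrm{OPT}/2$. □
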